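\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Overfitting in Two-stage Stochastic Assignment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-stage stochastic assignment game of Sanità and Verberk, a core allocation for $n$ players is chosen before the game changes at random, so as to minimize the players' expected weighted loss. We ask how many sampled scenarios are needed before every allocation that is optimal for the sample is nearly optimal for the distribution. The error is additive, and is measured as a fraction $\eps$ of the players' total weight. The known upper bounds are linear in $n$.

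We prove that $O(n^{4/5}\eps^{-6/5}+\eps^{-2})$ samples suffice for constant confidence. Uniform convergence cannot give this bound: for every fixed $\eta>0$, it can require $n^{1-\eta}$ samples at inverse polylogarithmic error.

We also prove that no polylogarithmic bound holds, even for constant error. For large $n$, there are instances with at most $n$ players in which every sample of at most $2^{(\log n)^{1/17}}$ scenarios has a unique optimal allocation, and that allocation has error greater than $1/30$.
\end{abstract}

\section{Introduction}

An \emph{assignment game}~\cite{SS} is played by the vertices of a bipartite graph $G=(V,E)$, whose two sides we call buyers and sellers. A coalition $C$ is worth $\nu(G[C])$, the size of a largest matching among its members. The \emph{core} consists of the divisions of the total worth that leave no coalition short:
\[
\core(G)=\Big\{y\in\R^V_{\ge0}:\ \sum_{v\in V}y_v=\nu(G),\ \ \sum_{v\in C}y_v\ge\nu(G[C])\ \ \forall C\subseteq V\Big\}.
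\]

Sanità and Verberk~\cite{SV} introduced a two-stage version of this game, following a model for stable matchings~\cite{FFH}. An allocation $y$ is first chosen in the core of $G_0=(V_0,E_0)$. A scenario $S$ is then drawn from a distribution $\mathcal D$ and replaces $G_0$ by a bipartite graph $G_S=(V_S,E_S)$, in which the remaining players keep their sides. Given weights $\lambda\ge0$, the cost of returning to the core is
\[
\ell_S(y)=\min_{y^S\in\core(G_S)}\ \sum_{v\in V_0\cap V_S}\lambda_v\,[y_v-y^S_v]^+ .
\]
The aim is to minimize $\val(y)=\E_{S\sim\mathcal D}\,\ell_S(y)$ over $\core(G_0)$. We write $\OPT$ for the minimum, $n=|V_0|$, and $\Lambda=\sum_{v\in V_0}\lambda_v$. Every cost lies in $[0,\Lambda]$.

When $\mathcal D$ can only be sampled, the \emph{sample average approximation} method~\cite{KSH} draws independent scenarios $S_1,\dots,S_N$ and solves
\begin{equation}\label{saa}\tag{SAA}
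\min_{y\in\core(G_0)}\ \val_N(y),\qquad\text{where }\ \val_N(y)=\frac1N\sum_{i=1}^N\ell_{S_i}(y).
\end{equation}
Sanità and Verberk show that this problem has an integral LP formulation. A union bound over the integral allocations then gives error $\eps\Lambda$ from $O(n/\eps^2)$ samples. (Throughout the introduction the confidence is constant.) We ask whether the factor $n$ is real: how much can an optimal solution of \eqref{saa} overfit?

The closest earlier work concerns convex Lipschitz costs, which include ours after coordinate $v$ is rescaled by $\sqrt{\lambda_v/\Lambda}$. For such costs, stochastic gradient descent and regularization need only $O(\eps^{-2})$ samples~\cite{SSSS}, but minimizing the sample average needs more. Carmon, Livni and Yehudayoff~\cite{CLY} proved the upper bound $\tilde O(n/\eps+\eps^{-2})$, and their argument gives the best previous bound we know for \eqref{saa}. For general convex costs, linear dependence on $n$ is necessary~\cite{Feldman}, even when the sample has a unique minimizer~\cite{BL}. The bounds of~\cite{CZMB} for Lipschitz costs on the integer points of a box are linear in $n$ as well.

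\paragraph{Our results.}
For assignment games and small constant $\eps$, the worst-case dependence on $n$ is polynomially smaller than linear, and larger than every power of $\log n$.

In Section~\ref{sec:upper} we prove that $O(n^{4/5}\eps^{-6/5}+\eps^{-2})$ samples make every optimal solution of \eqref{saa} accurate to within $\eps\Lambda$. The first term equals $(n/\eps)^{4/5}(\eps^{-2})^{1/5}$, so this improves on the convex bound whenever $\eps n\to\infty$. If the weights are equal and $\OPT=0$, then $\tilde O(\sqrt n/\eps)$ samples suffice. The reason is that submodularity lets a small random set of players witness that an allocation is bad.

In Section~\ref{sec:uniform} we show that these bounds cannot be obtained by estimating the cost of all core allocations at once. For every fixed $\eta>0$, doing so to within $\Lambda/\operatorname{polylog}(n)$ can require $n^{1-\eta}$ samples.

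In Section~\ref{sec:lower} we construct instances in which every sample of size at most $2^{(\log n)^{1/17}}$ has a unique optimal allocation, whose error exceeds $\Lambda/30$. Thus no tie-breaking rule gives \eqref{saa} polylogarithmic sample complexity. The optimal allocation stores the set of unseen scenarios in an error-correcting code. This lower bound concerns \eqref{saa} only, and does not apply to the regularized methods above. Our two bounds do not match, and we leave open whether $n^{\Omega(1)}$ samples are necessary for constant $\eps$.

\subsection{Preliminaries}

We write $[M]=\{1,\dots,M\}$, and $\log$ has base two.

The core is the set of minimum fractional vertex covers~\cite{SS}. So, after a maximum matching is fixed, it consists of the $y\in[0,1]^V$ that vanish on unmatched vertices and satisfy $y_u+y_v\ge1$ on all edges, with equality on the matching. Put $x_v=y_v$ and $\sigma_v=1$ for buyers, and $x_v=1-y_v$ and $\sigma_v=-1$ for sellers. In these coordinates the core is a polytope $P(G)\subseteq[0,1]^V$ defined by constraints of the forms $x_a\le x_b$, $x_a=0$ and $x_a=1$.

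It follows that $P(G)$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. It is also closed under the rounding $x^\theta_v=\one[x_v>\theta]$, for $\theta\in(0,1)$. For uniform $\theta$ we have $\E x^\theta=x$, so $P(G)$ is integral. The cost of a scenario becomes
\[
f_S(x)=\min_{z\in P(G_S)}\ \sum_{v\in V_0\cap V_S}\lambda_v\,[\sigma_v(x_v-z_v)]^+,
\]
which we regard as a function on all of $\R^{V_0}$. It depends only on $V_0\cap V_S$ and on the projection of $P(G_S)$ to those coordinates, which is a $0/1$ polytope. There are finitely many such functions, so we may assume that $\mathcal D$ has finite support.

\begin{lemma}\label{lem:basic}
Every $f_S$ has the following properties.
\begin{enumerate}
\item[(a)] It is convex, and its difference quotients in coordinate $v$ lie between $0$ and $\sigma_v\lambda_v$. The same bounds hold for coordinate $v$ of each subgradient.
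\item[(b)] It is submodular: $f_S(x\vee x')+f_S(x\wedge x')\le f_S(x)+f_S(x')$.
\item[(c)] For $x\in[0,1]^{V_0}$ and uniform $\theta$, we have $f_S(x)=\E f_S(x^\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expression being minimized is jointly convex in $(x,z)$, and has the stated difference quotients for each fixed $z$. This gives (a). Let $z$ and $z'$ attain the minima for $x$ and $x'$. A convex function of $x_v-z_v$ is submodular in $(x_v,z_v)$, so the feasible points $z\vee z'$ and $z\wedge z'$ give (b). Finally, $\E[\sigma_v(x^\theta_v-z^\theta_v)]^+=[\sigma_v(x_v-z_v)]^+$, so $\E f_S(x^\theta)\le f_S(x)$. Convexity gives the reverse inequality.
\end{proof}

We use three standard inequalities; see~\cite{BLM}. Let $Y$ be a function of $k$ independent random variables.
\begin{itemize}
\item (Efron--Stein) If $Y_i$ does not depend on the $i$th variable, then $\operatorname{Var}Y\le\sum_i\E(Y-Y_i)^2$.
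\item (Hoeffding, McDiarmid) If changing one variable changes $Y$ by at most $1/k$, then for $t>0$ each of the events $Y\ge\E Y+t$ and $Y\le\E Y-t$ has probability at most $e^{-2kt^2}$.
\item (Chernoff) If the variables lie in $[0,1]$ and $Y$ is their average, then $\Prob(Y\le\E Y/2)\le e^{-k\E Y/8}$.
\end{itemize}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every instance and all $\eps,\alpha\in(0,1)$. If
\[
N\ge C\big(n^{4/5}\eps^{-6/5}+\eps^{-2}\big)\ln(2/\alpha),
\]
then, with probability at least $1-\alpha$, every optimal solution $\hat y$ of \eqref{saa} satisfies $\val(\hat y)\le\OPT+\eps\Lambda$. If all weights are equal and $\OPT=0$, then $N\ge C\eps^{-1}\big(\sqrt n+\ln\frac{2}{\eps\alpha}\big)$ suffices.
\end{theorem}

The case $\Lambda=0$ is trivial, so we scale the weights to have $\Lambda=1$. Let $F=\E f_S$ and $F_N=\frac1N\sum_if_{S_i}$. By Lemma~\ref{lem:basic}(c), almost all roundings of a minimizer $\hat x$ of $F_N$ on $P(G_0)$ are minimizers too, and $F(\hat x)$ is the average of their values. It is therefore enough to consider integral minimizers.

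We first subtract an affine function from each $f_S$, so that what remains is nonnegative and has a small sample average at every minimizer. This step is the Bregman divergence argument of~\cite{CLY}. We then replace the union bound over allocations by one over their restrictions to a random set of players.

Call $h:\{0,1\}^{V_0}\to[0,1]$ \emph{admissible} if it is submodular and changing coordinate $v$ changes it by at most $\lambda_v$.

\begin{lemma}\label{lem:bregman}
There are admissible functions $h_S$, chosen independently of the sample, and a random variable $\Delta$ with the following properties. With $H=\E h_S$ and $H_N=\frac1N\sum_ih_{S_i}$, every integral minimizer $\hat x$ of $F_N$ on $P(G_0)$ satisfies
\[
H_N(\hat x)\le\Delta\qquad\text{and}\qquad F(\hat x)-\OPT\le H(\hat x)+\Delta.
\]
Moreover, $\Delta\le\sqrt{2\ln(2/\alpha)/N}$ with probability at least $1-\alpha/2$. If $\OPT=0$, we can take $\Delta=0$.
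\end{lemma}
\begin{proof}
Let $x^*$ minimize $F$ on $P(G_0)$. By first-order optimality and the sum rule for subgradients, there are $g_S\in\partial f_S(x^*)$ whose mean $g$ satisfies $g^\top(x-x^*)\ge0$ on $P(G_0)$. If $\OPT=0$, we take $g_S=0$. Define
\[
h_S(x)=f_S(x)-f_S(x^*)-g_S^\top(x-x^*).
\]
This function is nonnegative and submodular, and vanishes at $x^*$. By Lemma~\ref{lem:basic}(a), it is $\lambda_v$-Lipschitz in coordinate $v$. Hence it is admissible.

Let $\hat g=\frac1N\sum_ig_{S_i}$ and $\Delta=\|\hat g-g\|_1$. Then
\[
0\ge F_N(\hat x)-F_N(x^*)=H_N(\hat x)+\hat g^\top(\hat x-x^*)\ge H_N(\hat x)+g^\top(\hat x-x^*)-\Delta.
\]
Both $H_N(\hat x)$ and $g^\top(\hat x-x^*)$ are nonnegative, so both are at most $\Delta$. Since $F(\hat x)-\OPT=H(\hat x)+g^\top(\hat x-x^*)$, the two inequalities follow.

Coordinate $v$ of $g_S$ lies in a fixed interval of length $\lambda_v$. Thus $\E\Delta\le1/(2\sqrt N)$, and changing one scenario changes $\Delta$ by at most $1/N$. By McDiarmid's inequality, with probability at least $1-\alpha/2$,
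\[
\Delta\le\frac1{2\sqrt N}+\sqrt{\frac{\ln(2/\alpha)}{2N}}\le\sqrt{\frac{2\ln(2/\alpha)}N}.\qedhere
\]
\end{proof}

Fix $p\in(0,1]$, and call player $v$ \emph{heavy} if $\lambda_v>p^2$. Let $k\le p^{-2}$ be the number of heavy players. Let $R$ be a random set that contains all heavy players, and each other player independently with probability $p$. Define
\[
h(x\mid R)=\min\big\{h(z):z\in\{0,1\}^{V_0},\ z_v=x_v\ \ \forall v\in R\big\}.
\]
This quantity is at most $h(x)$, and depends on $x$ only through its restriction to $R$. We show that it retains about a $p^2$ fraction of $h(x)$, even after truncation. Random subsets play a similar role in monotonicity testing~\cite{FLNRRS} and in lower bounds for locally decodable codes~\cite{KT}.

\begin{lemma}\label{lem:restrict}
For every admissible $h$ and every $x\in\{0,1\}^{V_0}$,
\[
\E_R\min\{h(x\mid R),\,p^2\}\ge p^2h(x)/4.
\]
\end{lemma}
\begin{proof}
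Assume that $h(x)>0$. Let $A_0=\{v:x_v=1\}$ and $B_0=V_0\setminus A_0$. For $A\subseteq A_0$ and $B\subseteq B_0$, put $\varphi(A,B)=h(x\mid A\cup B)$. This function is nonnegative and nondecreasing in both arguments. It is also submodular in each argument separately. Indeed, if $z$ and $z'$ attain $\varphi(A,B)$ and $\varphi(A',B)$, then $z\vee z'$ is feasible for $(A\cup A',B)$ and $z\wedge z'$ is feasible for $(A\cap A',B)$. For the second argument, exchange $\vee$ and $\wedge$.

We recall a standard sampling inequality (compare~\cite{FMV}). If $\psi$ is nonnegative, nondecreasing and submodular on the subsets of $\{v_1,\dots,v_t\}$, then
\[
\psi(A)\ge\psi(\emptyset)+\sum_{i:\,v_i\in A}\big(\psi(\{v_1,\dots,v_i\})-\psi(\{v_1,\dots,v_{i-1}\})\big).
\]
So $\E\psi(A)\ge p\,\psi(\{v_1,\dots,v_t\})$ whenever $A$ contains each element with probability at least $p$. Applying this to the independent sets $R\cap A_0$ and $R\cap B_0$ in turn, we find that $Y=h(x\mid R)$ satisfies $\E Y\ge p^2h(x)$.

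Next, let $Y_v=h(x\mid R\setminus\{v\})$. Resetting coordinate $v$ of a minimizer shows that $0\le Y-Y_v\le\lambda_v$. Submodularity in the first argument gives
\[
\sum_{v\in A_0}(Y-Y_v)\le Y-\varphi(\emptyset,R\cap B_0)\le Y,
\]
and likewise the sum over $B_0$ is at most $Y$. Only players with $\lambda_v\le p^2$ are included at random, so the Efron--Stein inequality gives $\operatorname{Var}Y\le2p^2\,\E Y$.

Let $\mu=p^2h(x)\le p^2$ and $Z=\mu Y/\E Y$. Then $Z\le Y$, $\E Z=\mu$, and $\E Z^2\le\mu^2+2p^2\mu\le3p^2\mu$. Since $\min\{Z,p^2\}\ge Z-Z^2/(4p^2)$, we obtain $\E\min\{Y,p^2\}\ge\mu/4$.
\end{proof}

\begin{lemma}\label{lem:union}
The probability that some $x\in\{0,1\}^{V_0}$ has $H(x)\ge\eps/2$ and $H_N(x)\le p^2\eps/32$ is at most
\[
\frac{16}{\eps}\exp\Big(k+pn-\frac{\eps N}{128}\Big).
\]
\end{lemma}
\begin{proof}
Draw $R$ independently of the sample, and let $u_S(x,R)=\min\{h_S(x\mid R)/p^2,\,1\}$. Call $R$ \emph{bad} for the sample if some $x$ satisfies
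\[
\E_S\,u_S(x,R)\ge\frac\eps{16}\qquad\text{and}\qquad\frac1N\sum_iu_{S_i}(x,R)\le\frac\eps{32}.
\]
For fixed $R$, there are only $2^{|R|}$ restrictions of $x$ to consider. By Chernoff's inequality, $R$ is bad with probability at most $2^{|R|}e^{-\eps N/128}$. Moreover, $\E\,2^{|R|}\le2^k(1+p)^n\le e^{k+pn}$. Hence $\Prob_R(R\text{ is bad})$, as a function of the sample, has mean at most $e^{k+pn-\eps N/128}$.

Now suppose that $x$ is as in the statement. The second displayed inequality holds for every $R$, because $u_S(x,R)\le h_S(x)/p^2$. By Lemma~\ref{lem:restrict}, $\E_R\E_S\,u_S(x,R)\ge\eps/8$. As $u_S\le1$, the first inequality holds with probability at least $\eps/16$ over $R$. So this sample has $\Prob_R(R\text{ is bad})\ge\eps/16$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that
\[
N\ge\frac{2048\ln(2/\alpha)}{p^4\eps^2}\qquad\text{and}\qquad N\ge\frac{128}\eps\Big(k+pn+\ln\frac{32}{\eps\alpha}\Big).
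\]
With probability at least $1-\alpha$, we have $\Delta\le p^2\eps/32$ and the event in Lemma~\ref{lem:union} does not occur. By Lemma~\ref{lem:bregman}, every integral minimizer then has $H(\hat x)<\eps/2$, and therefore $F(\hat x)-\OPT\le\eps$. Taking $p=\min\{1,(\eps n)^{-1/5}\}$ gives the first claim.

For the second claim, take $p=n^{-1/2}$. No player is heavy, so $k=0$. Since $\Delta=0$, the first condition on $N$ is not needed.
\end{proof}

\section{Uniform Convergence}\label{sec:uniform}

We next show that $\val_N$ can remain a poor approximation of $\val$ long after its minimizers have become good.

\begin{theorem}\label{thm:uniform}
For every $\eta>0$ there is a constant $c$ such that, for infinitely many $n$, some instance with $n$ players, unit weights and $\OPT=0$ has the following property. For every sample of size $N\le n^{1-\eta}$, some integral $y\in\core(G_0)$ satisfies
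\[
\val(y)-\val_N(y)\ge\Lambda/(\log n)^c.
\]
\end{theorem}

On the same instances and at the same accuracy, Theorem~\ref{thm:upper} shows that $\tilde O(\sqrt n)$ samples suffice for \eqref{saa}.

We describe our instances by digraphs. Given a digraph $D$ on a set $W$, let $G(D)$ have a buyer $w^+$, a seller $w^-$ and the edge $w^+w^-$ for each $w\in W$, together with the edge $a^-b^+$ for each arc $(a,b)$. The edges $w^+w^-$ form a perfect matching. Writing $y_{w^+}=x_w$ and $y_{w^-}=1-x_w$, we can therefore identify the core of $G(D)$ with
\[
\{x\in[0,1]^W:\ x_a\le x_b\ \ \forall(a,b)\in D\}.
\]
With unit weights, the cost of $x\in[0,1]^W$ in the scenario $G(D)$ is its $\ell_1$ distance from this polytope.

A \emph{labeling} is a vector $x\in\{0,1\}^W$. It is \emph{balanced} if exactly half of its entries are ones. It \emph{violates} the arc $(a,b)$ if $x_a=1$ and $x_b=0$. Let $\nu(D,x)$ be the largest number of vertex-disjoint violated arcs.

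Repairing a violated arc costs at least one at its endpoints, so the cost of $x$ is at least $\nu(D,x)$. The cost is zero if $\nu(D,x)=0$. If no vertex is both a head and a tail, the cost equals $\nu(D,x)$: by König's theorem the violated arcs have a vertex cover of that size, and flipping its labels repairs them without creating new violations.

The following lemma encodes a set $U\subseteq[M]$ in a labeling, so that the $j$th digraph detects whether $j\in U$. It combines the local decoder of the Reed--Muller code with the classical reduction from paths to cycle covers~\cite{Valiant}. A general connection between locally decodable codes and failures of uniform convergence is due to Briët, Dvir and Gopi~\cite{BDG}.

\begin{lemma}\label{lem:code}
Let $m\ge1$ and $b\ge2$ be integers, and let $M=b^m$. Let $Q$ be the least power of two greater than $mb$, and let $q=Q-1$. There are digraphs $D_1,\dots,D_M$ on a set $W$ of size $4qQ^m$, and balanced labelings $x^U$ for $U\subseteq[M]$, with the following properties.
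\begin{enumerate}
\item[(a)] If $j\in U$, then $\nu(D_j,x^U)=|W|/2$.
\item[(b)] If $j\notin U$, then $\nu(D_j,x^U)=|W|/2-|W|/(4q)$. Moreover, there are a set $X_j^U$ of $|W|/4$ vertices labeled one and a set $Y_j^U$ of $(1-1/q)|W|/4$ vertices labeled zero, such that every violated arc of $D_j$ with tail in $X_j^U$ has its head in $Y_j^U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\FF$ be the field with $Q$ elements, and let $a_1,\dots,a_q$ be its nonzero elements. Choose $B\subseteq\FF$ of size $b$, and list the points of $B^m$ as $z_1,\dots,z_M$. Let $\Pi_U$ be the polynomial of degree less than $b$ in each variable with $\Pi_U(z_j)=\one[j\in U]$. Its total degree is at most $m(b-1)\le Q-2$.

Fix an $\FF_2$-linear map $\tau:\FF\to\FF_2$ with $\tau(1)=1$, and put $c_U(z)=\tau(\Pi_U(z))$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\FF$. Consequently,
\begin{equation}\label{eq:parity}
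\bigoplus_{t=1}^q c_U(z_j+a_te)=\one[j\in U]\qquad\forall e\in\FF^m.
\end{equation}

Let $W=\FF^m\times[q]\times\{0,1\}^2$. The labeling $x^U$ gives $(z,t,u,c)$ the label one exactly when $c=c_U(z)$. We call such vertices \emph{true}. Let $\bar w$ be the vertex obtained from $w$ by flipping its last entry. Exactly one of $w$ and $\bar w$ is true, so $x^U$ is balanced.

Fix $j$. The set $W$ splits into $Q^m$ blocks, one for each $e\in\FF^m$, where block $e$ consists of the vertices $[t,u,c]=(z_j+a_te,t,u,c)$. Within each block we allow the following moves, for both values of $c'$:
\begin{itemize}
\item from $[t,u,c]$ to itself, unless $(t,u)=(1,0)$;
\item from $[t,u,c]$ to $[t+1,u\oplus c,c']$, if $t<q$;
\item from $[q,u,c]$ to $[1,0,c']$, if $u\oplus c=1$.
\end{itemize}
For each move from $w$ to $w'$, the digraph $D_j$ has the arc $(w,\overline{w'})$. This arc is violated exactly when $w$ and $w'$ are both true. Note that $D_j$ does not depend on $U$.

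A block has one true vertex for each pair $(t,u)$. Its \emph{run} is the sequence of $q$ true vertices $[t,u_t,c_t]$ with $u_1=0$ and $u_{t+1}=u_t\oplus c_t$. By \eqref{eq:parity}, there is a move from the last vertex of the run to the first exactly when $j\in U$.

If $j\in U$, the runs are cycles, and every other true vertex can move to itself. These moves form a permutation of the true vertices, which proves (a).

If $j\notin U$, a move from a run to a true vertex ends in the same run, and never at its first vertex. Let $X_j^U$ be the union of the runs. Let $Y_j^U$ consist of the vertices $\bar w$, where $w\in X_j^U$ is not the first vertex of its run. These sets have the required properties, and show that every matching of violated arcs misses at least $Q^m=|W|/(4q)$ true vertices. The moves from true vertices to themselves attain this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
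Fix an integer $K\ge1/\eta$, and apply Lemma~\ref{lem:code} with $b=m^K$. Take two copies of $W$, and let $D'_j$ contain each arc of $D_j$, directed from the first copy to the second. Let $G_0$ be the graph of the empty digraph on the two copies, and let $\mathcal D$ be uniform on $G(D'_1),\dots,G(D'_M)$. With unit weights, $\Lambda=n=4|W|$. The zero labeling shows that $\OPT=0$.

Given a sample of size $N\le M/2$, let $U$ be the set of indices that were not drawn. Let $y$ be the allocation that labels both copies by $x^U$. Its cost in scenario $j$ is exactly $\nu(D_j,x^U)$, so
\[
\val(y)-\val_N(y)=\frac{|U|}M\cdot\frac{|W|}{4q}\ge\frac\Lambda{32q}.
\]
As $m\to\infty$, we have $\log M=Km\log m$ and $\log n=(K+1+o(1))\,m\log m$. For large $m$, it follows that $n^{1-\eta}\le M/2$ and $32q\le64m^{K+1}\le(\log n)^{K+2}$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The allocations in the previous section remember the sample, but they are far from optimal for it. We now make them optimal.

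\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there are two instances, each with at most $n$ players and no second-stage arrivals, such that the following holds for every sample of size $1\le N\le2^{(\log n)^{1/17}}$.
\begin{enumerate}
\item[(a)] In the first instance, all weights are one, $\OPT=0$, and some integral optimal solution $\hat y$ of \eqref{saa} has $\val(\hat y)>\Lambda/30$.
\item[(b)] In the second instance, the weights lie in $[0,1]$, the optimal solution $\hat y$ of \eqref{saa} is unique, and $\val(\hat y)>\OPT+\Lambda/30$.
\end{enumerate}
\end{theorem}

An \emph{$(M,\beta)$-system} consists of digraphs $D_1,\dots,D_M$ on a set $W$ and balanced labelings $x^U$, for $U\subseteq[M]$, such that
\[
\nu(D_j,x^U)=0\quad\text{if }j\notin U,\qquad\qquad\nu(D_j,x^U)\ge\beta|W|\quad\text{if }j\in U.
\]
We need a system with constant $\beta$ and with $M$ much larger than $\log|W|$. If each $D_j$ were a matching, a random arc would give a two-query test for membership in $U$, and two-query locally decodable codes have exponential length~\cite{KdW}. Our digraphs instead have large degrees, and the matching that witnesses $j\in U$ depends on $U$.

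\subsection{Amplification}

We proceed in two steps. The first removes all violations for $j\notin U$, at the price of a small $\beta$. The second raises $\beta$ to a constant.

In the first step, vertices become tuples, and an arc changes $r$ entries at once. We select two levels of tuples whose numbers of ones differ by $r$, so that an arc between them must use $r$ violated arcs. Level sets in a product space are used similarly in the construction of Ruzsa--Szemerédi graphs in~\cite{FLNRRS}. For $j\notin U$, Lemma~\ref{lem:code}(b) will force every arc between the levels to have an atypical endpoint. We can delete all these endpoints, provided that few sets of $r$ positions are allowed. The next lemma chooses those sets.

\begin{lemma}\label{lem:family}
Let $r\ge2$, $s=r^2$ and $d=\binom{(s+r)/2}{r}$. Let $\mathcal A$ and $\mathcal B$ consist of the subsets of $[s]$ of sizes $(s+r)/2$ and $(s-r)/2$, respectively. There is a family $\mathcal F$ of at most $20\binom sr/d$ subsets of $[s]$ of size $r$ such that the pairs
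\[
(A,B)\in\mathcal A\times\mathcal B\quad\text{with}\quad B\subset A,\ \ A\setminus B\in\mathcal F
\]
contain a matching of size at least $|\mathcal A|/12$.
\end{lemma}
\begin{proof}
The inclusion graph between $\mathcal A$ and $\mathcal B$ is $d$-regular, and edges with a common endpoint have different sets $A\setminus B$. Put each $r$-set in $\mathcal F$ independently with probability $1/d$, and keep the corresponding edges. An edge is kept while all adjacent edges are discarded with probability at least $d^{-1}(1-1/d)^{2d-2}\ge e^{-2}/d$. Such edges form a matching. Write $\mu|\mathcal A|$ for its size, and write $|\mathcal F|=\kappa\binom sr/d$. Then
\[
\E[\mu-\kappa/20]\ge e^{-2}-1/20>1/12.
\]
Some outcome has $\mu-\kappa/20>1/12$. It has $\mu>1/12$ and, because $\mu\le1$, also $\kappa\le20$.
\end{proof}

\begin{lemma}\label{lem:exact}
For $M=2^m$ with $m\ge2$, there is an $(M,\beta)$-system with $\beta=\Omega(m^{-3})$ and $\log|W|=O(m^7\log m)$.
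\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:code} with $b=2$, and call its ground set $W_0$. Then $q\le4m$ and $\log|W_0|=O(m\log m)$. Apply Lemma~\ref{lem:family} with
\[
r=\lceil8q^2\ln(2000M)\rceil=O(m^3).
\]
Let $W=W_0^s\times\{0,1\}$, so that $\log|W|=O(m^7\log m)$. The new digraph $D'_j$ has an arc from $(\phi,0)$ to $(\psi,1)$ if, for some $I\in\mathcal F$,
\[
(\phi_l,\psi_l)\in D_j\quad\forall l\in I,\qquad\qquad\phi_l=\psi_l\quad\forall l\notin I.
\]

\emph{The labelings.} Fix $U$. The \emph{type} of a tuple $\phi\in W_0^s$ is the set of positions $l$ at which $x^U$ labels $\phi_l$ one. Since $x^U$ is balanced, every type belongs to the same number of tuples. Let $A_U$ and $B_U$ be the sets of tuples with types in $\mathcal A$ and $\mathcal B$, respectively. By Stirling's formula and $s=r^2$,
\[
|A_U|=|B_U|=2^{-s}\binom{s}{(s+r)/2}|W_0|^s=\Omega(|W|/r).
\]

Put $\rho=\frac12-\frac1{4q}$. Call $\phi\in A_U$ \emph{exceptional} if, for some $j\notin U$ and some $I\in\mathcal F$ contained in its type, at most $\rho r$ positions $l\in I$ have $\phi_l\in X_j^U$. Call $\psi\in B_U$ \emph{exceptional} if, for some $j\notin U$ and some $I\in\mathcal F$ disjoint from its type, at least $\rho r$ positions $l\in I$ have $\psi_l\in Y_j^U$.

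Choose $\phi$ uniformly in $A_U$. A fixed $I$ lies in its type with probability $d/\binom sr$. Given such a type, the entries indexed by $I$ are independent, and each lies in $X_j^U$ with probability $\frac12=\rho+\frac1{4q}$. By Hoeffding's inequality and a union bound, $\phi$ is exceptional with probability at most
\[
M\,|\mathcal F|\,\frac d{\binom sr}\,e^{-r/(8q^2)}\le\frac{20M}{2000M}=\frac1{100}.
\]
The same bound holds in $B_U$. There, $I$ avoids the type with probability $d/\binom sr$, and each of its entries then lies in $Y_j^U$ with probability $\rho-\frac1{4q}$.

Delete the exceptional tuples from both sets. Then delete tuples from the larger set, in a fixed order, until the sizes agree. The remaining sets $A'_U$ and $B'_U$ have each lost at most a $1/100$ fraction. Give $(\phi,0)$ the label one exactly when $\phi\in A'_U$, and give $(\psi,1)$ the label zero exactly when $\psi\in B'_U$. This labeling is balanced because $|A'_U|=|B'_U|$.

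\emph{The case $j\notin U$.} Suppose that an arc from $(\phi,0)$ to $(\psi,1)$, with index set $I$, is violated. Then $\phi\in A'_U$ and $\psi\in B'_U$. Their types agree outside $I$ and differ in size by $r=|I|$. Hence $x^U$ violates every arc $(\phi_l,\psi_l)$ with $l\in I$. Since $\phi$ is not exceptional, more than $\rho r$ of these positions have $\phi_l\in X_j^U$. By Lemma~\ref{lem:code}(b), the same positions have $\psi_l\in Y_j^U$. So $\psi$ is exceptional, a contradiction.

\emph{The case $j\in U$.} Lemma~\ref{lem:code}(a) gives a bijection $\pi$ from the ones of $x^U$ to its zeros, along arcs of $D_j$. For each pair $(A,B)$ in the matching of Lemma~\ref{lem:family}, apply $\pi$ at the positions in $A\setminus B$. This maps the tuples of type $A$ bijectively to those of type $B$. We obtain at least $|A_U|/12$ disjoint arcs of $D'_j$ from $A_U\times\{0\}$ to $B_U\times\{1\}$. At least $(\frac1{12}-\frac2{100})|A_U|=\Omega(|W|/r)$ of them survive the deletions, and these are violated.
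\end{proof}

The second step uses recursive majority.

\begin{lemma}\label{lem:majority}
For $M=2^m$ with $m\ge2$, there is an $(M,1/12)$-system with $\log|W|=O(m^{16}\log m)$. In this system, the map from the indicator vector of $U$ to $x^U$ has a Boolean circuit of size $|W|^{O(1)}$.
\end{lemma}
\begin{proof}
Consider any $(M,\beta)$-system on a set $W$. Rounding $\beta$ up, we may assume that $\beta|W|$ is an integer. We construct a system on $W^3$. Label a triple by the majority of its three labels, which gives a balanced labeling. An arc of the $j$th new digraph moves one entry along an arc of $D_j$ and fixes the other two. Majority is monotone, so no new arc is violated when $j\notin U$.

For $j\in U$, fix a matching of $\beta|W|$ violated arcs. Consider the triples in which one entry is a tail of this matching, and the other two entries are unmatched and have different labels. Moving the tail to its head changes the majority from one to zero. Each endpoint of such an arc has exactly one matched entry, and therefore determines the arc. So these arcs are disjoint, and the new system has parameter
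\[
3\beta\cdot2\Big(\frac12-\beta\Big)^2=\frac32\,\beta(1-2\beta)^2.
\]

Start with the system of Lemma~\ref{lem:exact}, with parameter $\beta_0=\Omega(m^{-3})$, and repeat this operation until $\beta\ge1/12$. A round multiplies $\beta$ by at least $1.47>3^{1/3}$ while $\beta\le1/200$, and by at least $25/24$ while $\beta\le1/12$. Hence $3\log_3(1/\beta_0)+O(1)$ rounds suffice. Each round triples $\log|W|$, so together they multiply it by $O(\beta_0^{-3})=O(m^9)$.

Once $\mathcal F$ is fixed, we can compute $x^U$ from $U$ in time polynomial in the final $|W|$: evaluate $\Pi_U$, find the runs, list the tuples, make the deletions, and take majorities. This computation has a circuit of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Lemma~\ref{lem:majority} with $m=\lceil(\log n)^{1/17}\rceil+4$. Then $|W|=n^{o(1)}$, and every sample under consideration has $N\le M/16$. Let $G_0$ be the graph of the empty digraph on $W$, and let $\mathcal D$ be uniform on $G(D_1),\dots,G(D_M)$. With unit weights, $\Lambda=2|W|$ and $\OPT=0$.

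Let $U$ be the set of indices that were not drawn. The labeling $x^U$ has cost zero in every sampled scenario, so it is optimal for \eqref{saa}. Its expected cost is at least
\begin{equation}\label{eq:loss}
\frac{|U|}M\cdot\frac{|W|}{12}\ge\frac5{64}|W|,
\end{equation}
which exceeds $\Lambda/30$.
\end{proof}

\subsection{Unique Optimum}

To remove the ties, we add players of very small weight. They make \eqref{saa} evaluate the circuit for $x^U$ on its own sample.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Use the same system, and take the circuit from Lemma~\ref{lem:majority}. By De Morgan's laws, we may assume that each input gate holds $\one[j\in U]$ or $\one[j\notin U]$ for some $j$, and that all other gates are AND or OR gates. List the gates in topological order as $\gamma_1,\dots,\gamma_K$, and put $\delta_k=(3M^2)^{-k}$.

\emph{First stage.} Let $G_0=G(D_0)$, where the vertices of $D_0$ are the elements of $W$ and the gates. If $\gamma'$ feeds an OR gate $\gamma$, include the arc $(\gamma',\gamma)$. If it feeds an AND gate $\gamma$, include $(\gamma,\gamma')$. Join each $w\in W$ to its output gate by arcs in both directions. There are $2(|W|+K)=n^{o(1)}$ players.

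\emph{Second stage.} Scenario $j$, chosen uniformly from $[M]$, consists of $G(D_j)$ and one isolated player from each pair $\{\gamma^+,\gamma^-\}$. An isolated player receives zero in the core. Thus keeping $\gamma^+$ costs $\lambda_{\gamma^+}x_\gamma$, and keeping $\gamma^-$ costs $\lambda_{\gamma^-}(1-x_\gamma)$. We say that the scenario \emph{pulls} $\gamma$ toward zero or toward one, respectively. The pulls and weights are as follows.
\begin{itemize}
\item Every scenario pulls an OR gate $\gamma_k$ toward zero, and an AND gate $\gamma_k$ toward one, with weight $\delta_k$. The other player of the gate has weight zero.
\item Let $\gamma_k$ be an input gate for index $j$. Scenario $j$ pulls it toward the value it holds when $j\notin U$, with weight $M\delta_k$. All other scenarios pull it the opposite way, with weight $\delta_k$.
\end{itemize}
The players $w^\pm$ with $w\in W$ have weight one. The gate players have total weight at most $(M+1)\sum_k\delta_k\le1$. Hence $\Lambda\le2|W|+1$, and the zero labeling shows that $\OPT\le1$.

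\emph{The optimum.} Fix a sample, and let $U$ be the set of indices that were not drawn. Let $x^\circ$ assign each gate its value on input $U$, and agree with $x^U$ on $W$. Then $x^\circ$ lies in the core of $G_0$.

Summed over the sample, the cost of the pulls is a constant plus
\begin{equation}\label{eq:pull}
\sum_{k=1}^Kc_k\,\delta_k\,|x_{\gamma_k}-b_k|.
\end{equation}
Here $b_k=0$ for an OR gate, $b_k=1$ for an AND gate, and $b_k=x^\circ_{\gamma_k}$ for an input gate. For an input gate whose index was drawn $t\ge1$ times, $c_k=Mt-(N-t)$. For every other gate, $c_k=N$. In all cases $1\le c_k\le M^2$.

Let $x\ne x^\circ$ be an integral point of the core. The gates determine the coordinates in $W$, so there is a first gate $\gamma_k$ at which $x$ and $x^\circ$ differ. We have $x^\circ_{\gamma_k}=b_k$. Otherwise $\gamma_k$ would be an OR gate with a predecessor equal to one, or an AND gate with a predecessor equal to zero, and the arc to or from that predecessor would force $x_{\gamma_k}=x^\circ_{\gamma_k}$. Therefore $x$ pays at least $\delta_k$ more than $x^\circ$ at this gate, and saves at most $M^2\sum_{l>k}\delta_l<\delta_k$ at the later gates.

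The expression \eqref{eq:pull} is affine on the core, which is an integral polytope. So $x^\circ$ is its unique minimizer over the whole core. The remaining part of the sample cost comes from the graphs $G(D_j)$ with $j\notin U$. It is nonnegative and vanishes at $x^\circ$. Thus $x^\circ$ gives the unique optimal solution $\hat y$ of \eqref{saa}. By \eqref{eq:loss}, for large $n$,
\[
\val(\hat y)-\OPT\ge\frac5{64}|W|-1>\frac{2|W|+1}{30}\ge\frac\Lambda{30}.\qedhere
\]
\end{proof}

\end{document}
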